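\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sfp}{\mathsf{p}}
\newcommand{\vd}{\,\mathrm{d}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\setlist[enumerate]{noitemsep,label={\textnormal{(\roman*)}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{data}{Data}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{When to observe a skew Brownian motion:\\ optimal sampling times for the skewness}
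\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
From $n$ equidistant observations on a bounded time interval, the skewness of a
Skew Brownian Motion (SBM) is estimated at rate $n^{1/4}$, with a mixed normal limit.
We ask what can be achieved when the observer chooses the $n$ times, forward in time,
in $k$ successive batches. If the process starts away from the interface, the largest
Fisher information is of order $\sqrt{nk}$. We find its exact asymptotics for $k=1$ and
for $k\to\infty$. In the second case we construct a design under which, once the
interface is reached, the maximum likelihood estimator (MLE) is asymptotically normal at
rate $(nk)^{1/4}$, and is efficient among all designs and all estimators.
Thus no fixed grid improves on the rate $n^{1/4}$, while sequential sampling gives
$n^{1/2}$. The sharp constants are governed by the root of
$\EE\log|1+Z/a|=0$, where $Z$ is a standard Gaussian variable.
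\end{abstract}

The Skew Brownian motion is the simplest model of a particle diffusing across a
semi-permeable interface \cite{harrison,lejay_sbm,walsh}. It is a Brownian motion
whose excursions from $0$ are positive with probability $(1+\theta)/2$.
A continuous record of the path reveals the skewness $\theta$ as soon as the interface is
reached. A finite record meets only finitely many excursions, and their number limits the
accuracy of any estimator.

For $n$ equidistant observations, the MLE was studied at $\theta=0$ in \cite{lejay2014}
and shown to be consistent in \cite{lejay2019}. Using the limit theorems of
\cite{jacod98,mazzonetto}, A.~Lejay and S.~Mazzonetto \cite{lm} then proved that, on $[0,1]$,
its error behaves as $n^{-1/4}s(\theta)Z/\sqrt{L_1}$. Here $L$ is the local time at $0$, $Z$ is an
independent Gaussian variable and $s(\theta)$ is an explicit constant.
They explain the rate by the fact that only about $\sqrt n$ observations are close enough
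to the interface to be useful. Later works on sticky interfaces \cite{anagnostakis} and on
the location of a threshold \cite{brutsche} also use regular grids.

This explanation raises a question. If nearly all the points of a regular grid are wasted,
where should they be placed, and how much information can $n$ observations carry?
An observer who monitors the path continuously may sample it at hitting times and
recover the skew random walk of \cite{lejay2018}. Our observer sees nothing between two
observations and cannot go back in time.

A.~Javeed and G.~Hooker \cite{javeed} posed this design problem for It\^o diffusions and solved it numerically by
dynamic programming. In numerical analysis, adaptive steps are known to improve
the approximation of equations with a discontinuous drift
\cite{neuenkirch,yaroslavtseva} and of the Brownian minimum \cite{calvin}. The cost of moving only
forward in time is determined in \cite{li} for the Cox--Ingersoll--Ross process.
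Steps that shrink with the squared distance to a singular point already appear in
\cite{neuenkirch}. We know of no result on the choice of sampling times for the SBM.

In this article, we first determine the largest Fisher information of $n$ observations
scheduled in $k$ batches. It is of order $\sqrt{nk}$. For $1\ll k\ll n$ it is equivalent to
\[
 0.329\ldots\times\frac{\sqrt{nk}}{s(\theta)^2}\times\PP[\text{the interface is reached}].
\]
So the constant of \cite{lm} remains, but the local time is replaced by a universal number.
For $k=n$, each observation is worth between $40\,\%$ and $52\,\%$ of the sign of a new
excursion, depending on $\theta$.

Second, for $k\to\infty$ we build a design which attains the bound without knowing $\theta$. Under it the MLE
has a Gaussian limit. Its time steps are no shorter than $(nk)^{-1-\varepsilon}$, and the exponent
$1$ cannot be lowered.

Finally, we prove that no other pair of a design and an estimator does better.

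\bigskip
\textbf{Outline.} The results are stated in Section~\ref{sec:main}.
Section~\ref{sec:batch} bounds the information of a batch and shows how to sum these
bounds. Section~\ref{sec:coef} is devoted to the constants. The three theorems are proved in
Section~\ref{sec:proofs}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main results}\label{sec:main}

Under $\PP_\theta$, with $\theta\in(-1,1)$, the process $X$ solves $X_t=x_0+B_t+\theta L_t$, where $B$ is a
Brownian motion and $L$ is the symmetric local time of $X$ at $0$.
We use the following facts \cite{lejay_sbm,walsh}. The process is strong Markov and has the Brownian scaling,
and $|X|$ is a reflected Brownian motion. With $g_t$ the density of $\cN(0,t)$ and
$\mu_\theta(y):=1+\theta\sgn y$, the transition density is
\begin{equation}\label{eq:density}
 p_\theta(t,x,y)=\bigl[g_t(x-y)-g_t(|x|+|y|)\bigr]+\mu_\theta(y)\,g_t(|x|+|y|).
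\end{equation}
The bracket is the contribution of the paths that avoid $0$.

\begin{notation}
For $Z\sim\cN(0,1)$ and $a>0$, let
\[
 h(a):=\PP[|Z|>a],\qquad
 \cE(a):=\frac1{2\pi}\int_{a^2}^{\infty}\frac{e^{-v}}{v}\vd v,\qquad
 \ell(a):=\EE\log\Bigl|1+\frac Za\Bigr| .
\]
These functions are extended by their limit $0$ at $a=\infty$. By Lemma~\ref{lem:tangent} below, $\ell$ has a
unique zero in $(0,\infty)$. It is $a_*\approx0.643$.
\end{notation}

We fix $x_0\neq0$ and $T>0$. Let $\tau$ be the hitting time of $0$ and $A:=\{\tau<T\}$.
Then $\sfp:=\PP_\theta[A]=h(|x_0|/\sqrt T)$. Nothing can be learnt about $\theta$ outside $A$.

\begin{data}
Let $1\le k\le n$ and $T_0:=0$. An \emph{$(n,k)$-design} observes $X$ in $k$ batches.
Batch $j$ is a finite, possibly empty, set of times in $(T_{j-1},T]$. It is chosen as a
measurable function of the earlier batches of observations and of independent random draws.
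Its last time is $T_j$, with $T_j:=T_{j-1}$ if it is empty. The batches contain at most $n$
times $t_1<t_2<\cdots$ in all. We set $t_0:=0$ and $\Delta_i:=t_i-t_{i-1}$.
\end{data}

The case $k=1$ is that of a grid fixed in advance, and $k=n$ is fully sequential sampling.
By \eqref{eq:density} and the strong Markov property, the likelihood with respect to $\PP_0$ is, for
every design,
\begin{equation}\label{eq:lik}
 \Lambda(\theta)=\prod_i(1+\theta b_i),\qquad
 b_i:=\sgn(X_{t_i})\exp\Bigl(-\frac{2(X_{t_{i-1}}X_{t_i})^+}{\Delta_i}\Bigr)\in[-1,1].
\end{equation}
The MLE $\theta_n$ maximizes $\Lambda$ on $[-1,1]$. The score and the observed information are
\[
 S(\theta):=\sum_i\frac{b_i}{1+\theta b_i},\qquad
 Q(\theta):=-S'(\theta)=\sum_i\Bigl(\frac{b_i}{1+\theta b_i}\Bigr)^2 .
\]
Under $\PP_\theta$, the terms of $S(\theta)$ are bounded martingale differences. Their conditional variances add up to
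\[
 V:=\sum_i\iota_\theta\Bigl(\frac{X_{t_{i-1}}}{\sqrt{\Delta_i}}\Bigr),
 \qquad\text{where}\quad
 \iota_\theta(u):=\int_\RR\frac{g_1(|u|+|y|)^2}{p_\theta(1,u,y)}\vd y .
\]
The Fisher information of the design is $\EE_\theta V=\EE_\theta Q(\theta)$. We denote by
$\cI_{n,k}(\theta)$ its supremum over all $(n,k)$-designs. The constant of \cite{lm} is given by
\begin{equation}\label{eq:s}
 s(\theta)^{-2}=\int_\RR\mu_\theta(u)\iota_\theta(u)\vd u .
\end{equation}

\subsection{The maximal information}

By scaling, a batch is described in units of the current distance to the interface.

\begin{definition}[Pattern]
A \emph{pattern} $\alpha$ consists of a sign $\sigma$, an integer $m\geq0$ and numbers
$0=r_0<r_1<\dots<r_m$. A batch chosen at time $t$, with $X_t=x$, has pattern $\alpha$ if
$\sgn x=\sigma$ and its times are $t+x^2r_1,\dots,t+x^2r_m$. We set
\[
 a:=r_m^{-1/2}\in(0,\infty],\qquad d_\theta:=(\theta-\sigma)h(a).
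\]
We let $I_\theta(\alpha)$ be the Fisher information of $(X_{r_1},\dots,X_{r_m})$ when $X_0=\sigma$.
We regard $m$, $d_\theta$, $h=h(a)$ and $\ell=\ell(a)$ as functions of $\alpha$.
\end{definition}

During such a batch, $h$ is the probability of hitting $0$, $\ell$ is the mean increment of $\log|X|$,
and $d_\theta$ is the mean increment of $\sgn X$. For $1\leq\rho<\infty$ let
\begin{equation}\label{eq:J}
 J(\theta,\rho):=\sup\bigl\{\pi(I_\theta)\ :\ \pi(\ell)\le0,\ \pi(d_\theta)=0,\ \pi(m)\le\rho\bigr\},
\end{equation}
where $\pi$ runs over the finitely supported probability measures on patterns and $\pi(f):=\int f\vd\pi$.
This is a linear program of the kind used for constrained Markov decision processes \cite{altman}. Define
\[
 \Gamma(\theta,\rho):=\frac{J(\theta,\rho)}{\sqrt\rho}\quad\text{for }\rho<\infty,
 \qquad
 \Gamma(\theta,\infty):=\frac{\sqrt{\cE(a_*)}}{s(\theta)^2}\approx\frac{0.329}{s(\theta)^2}.
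\]
These numbers are positive and finite (Lemma~\ref{lem:dual}). Our main asymptotic regime is
\begin{equation}\label{eq:regime}
 k=k_n\le n,\qquad k\to\infty,\qquad n/k\to\rho\in[1,\infty].
\end{equation}

\begin{theorem}[Maximal information]\label{thm:info}
Let $\theta\in(-1,1)$.
\begin{enumerate}
\item There are constants $0<c<C<\infty$, depending on $(\theta,x_0,T)$, such that
$c\sqrt{nk}\le\cI_{n,k}(\theta)\le C\sqrt{nk}$ for all $1\le k\le n$.
\item As $n\to\infty$, $\cI_{n,1}(\theta)\sim s(\theta)^{-2}\bigl(n\,\cE(|x_0|/\sqrt T)\bigr)^{1/2}$.
\item Under \eqref{eq:regime}, $\cI_{n,k}(\theta)\sim\sfp\,\Gamma(\theta,\rho)\sqrt{nk}$.
\end{enumerate}
\end{theorem}

For a fixed $k\geq2$ we obtain only the order of magnitude.

Heuristically, a batch of $n/k$ points whose duration is comparable to $X_t^2$ meets about $\sqrt{n/k}$
excursions, however small $|X_t|$ is. Hence $k$ batches meet about $\sqrt{nk}$ of them. Longer batches meet more
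excursions, but they tend to end further from the interface. As the horizon is finite, $\log|X|$
cannot drift upwards. This is the constraint $\pi(\ell)\le0$. The longest duration that can be repeated indefinitely is
$X_t^2/a_*^2\approx2.42\,X_t^2$.

For sequential sampling we have the following information on the constant.

\begin{proposition}\label{prop:seq}
It holds that
\[
 \Gamma(0,1)=\tfrac12\bigl(h(a_*)+e^{4a_*^2}h(3a_*)\bigr)\approx0.401,
 \qquad
 \lim_{|\theta|\to1}(1-\theta^2)\Gamma(\theta,1)=h(a_*)\approx0.520 .
\]
For every $\theta$, the number $(1-\theta^2)\Gamma(\theta,1)$ lies between these two values.
\end{proposition}

For comparison, the sign of one excursion carries the information $1/(1-\theta^2)$.

\begin{remark}[Starting on the interface]
The case $x_0=0$, which is the one considered in \cite{lm}, is degenerate for the design problem, because a
zero of the path is known in advance. For the grid $t_i=Tq^{n-i}$ with $q\to0$, each
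$X_{t_{i-1}}/\sqrt{\Delta_i}$ tends to $0$ in probability. The information then tends to
$n\iota_\theta(0)=n/(1-\theta^2)$, which is the largest possible value by \eqref{eq:iota} below.
\end{remark}

\subsection{Asymptotic normality and efficiency of the MLE}

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Assume \eqref{eq:regime} and let $\varepsilon>0$. There are $(n,k)$-designs, which do not depend on $\theta$
and satisfy $\Delta_i\ge(nk)^{-1-\varepsilon}$ for all $i$, with the following property. For every $\theta\in(-1,1)$, under
$\PP_\theta[\,\cdot\mid A]$,
\[
 \frac{V}{\sqrt{nk}}\xrightarrow[n\to\infty]{\text{prob.}}\Gamma(\theta,\rho)
 \qquad\text{and}\qquad
 (nk)^{1/4}(\theta_n-\theta)\xrightarrow[n\to\infty]{\text{law}}\cN\bigl(0,\Gamma(\theta,\rho)^{-1}\bigr).
\]
\end{theorem}

The limit involves neither the local time nor $x_0$ and $T$. The designs are described in
Section~\ref{sec:design}. Their tuning is chosen to simplify the proof, and we make no claim about moderate
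sample sizes.

The next result is a bound in the spirit of H\'ajek's theorem \cite{hajek}. It applies to arbitrary designs, whose
likelihoods need not be locally asymptotically normal. Let $G(v):=\PP[Z^2\le v]$.

\begin{theorem}[Efficiency]\label{thm:eff}
Let $k=k_n\le n$ be any sequence, and set
$\overline\Gamma(\theta):=\limsup_n\cI_{n,k}(\theta)/(\sfp\sqrt{nk})<\infty$.
For any $(n,k)$-designs, any estimators $\tilde\theta_n$, any compact interval $U\subset(-1,1)$ and any $c>0$,
\[
 \limsup_{n\to\infty}\int_U\PP_\theta\bigl[(nk)^{1/4}|\tilde\theta_n-\theta|\le c\bigr]\vd\theta
 \le\sfp\int_U G\bigl(c^2\,\overline\Gamma(\theta)\bigr)\vd\theta .
\]
Under \eqref{eq:regime}, $\overline\Gamma=\Gamma(\cdot,\rho)$, and equality holds for the MLE with the designs of
Theorem~\ref{thm:clt}.
\end{theorem}

In particular, no fixed grid gives a rate faster than $n^{1/4}$, and the rate $n^{1/2}$ requires a
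number of batches proportional to $n$.

\paragraph*{Time resolution.}
Steps as short as those of Theorem~\ref{thm:clt} are essentially unavoidable.

\begin{proposition}\label{prop:res}
A design with $\Delta_i\geq\delta$ for all $i$, where $0<\delta\le T$, has information at most
$C\sqrt{T/\delta}/(1-\theta^2)$ for a universal constant $C$. This is $o(\sqrt{nk})$ if $nk\delta\to\infty$.
\end{proposition}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The information carried by the batches}\label{sec:batch}

From now on we drop $\theta$ from $\PP_\theta$ and $\EE_\theta$ when it is fixed. The constants $c,C>0$ may change from line to line. They may depend
on fixed parameters such as $\theta$, $x_0$ and $T$, but not on $n$, $k$ or the design.
The \emph{past} means the path up to the current time together with the random draws made so far.

Since $p_\theta(1,u,y)\ge\mu_\theta(y)g_1(|u|+|y|)$,
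\begin{equation}\label{eq:iota}
 \iota_\theta(u)\le\int_\RR\frac{g_1(|u|+|y|)}{\mu_\theta(y)}\vd y=\frac{h(|u|)}{1-\theta^2}.
\end{equation}
So the $i$-th term of $(1-\theta^2)V$ is at most the probability, given the past, that $X$ vanishes in
$(t_{i-1},t_i]$. In particular,
\begin{equation}\label{eq:before}
 \EE\sum_i\ind{t_{i-1}<\tau}\,\iota_\theta\Bigl(\frac{X_{t_{i-1}}}{\sqrt{\Delta_i}}\Bigr)\le\frac{\PP[\tau\le T_k]}{1-\theta^2},
 \qquad\text{hence}\qquad
 \EE[\ind{A^c}Q(\theta)]\le\frac1{1-\theta^2}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:res}]
By \eqref{eq:iota}, $(1-\theta^2)\EE V$ is at most the mean number of intervals $(t_{i-1},t_i]$ that contain a zero.
Each cell $(j\delta,(j+1)\delta]$ meets at most two of these intervals. For $j\geq1$ it contains a zero with probability
$\EE h(|X_{j\delta}|/\sqrt\delta)\le C/\sqrt j$. It remains to sum over $0\le j\le T/\delta$.
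\end{proof}

\subsection{A single batch}

\begin{lemma}\label{lem:batch}
For every pattern,
\[
 I_\theta(\alpha)\le\frac{\sqrt{m\,\cE(a)}}{s(\theta)^2}+\frac{h(a)+4\pi\,\cE(a/\sqrt2)}{1-\theta^2}.
\]
\end{lemma}

\begin{proof}
Let $X_0=\sigma$ and $\Delta_i=r_i-r_{i-1}$. Split $\EE\iota_\theta(X_{r_{i-1}}/\sqrt{\Delta_i})$ according to whether
$\tau>r_{i-1}$ or not. By \eqref{eq:before}, the first parts add up to at most $h(a)/(1-\theta^2)$.
The second part is $\varphi_1:=0$ for $i=1$. For $i\geq2$ it is, by \eqref{eq:density},
\begin{equation}\label{eq:phi}
 \varphi_i:=\int_\RR\mu_\theta(y)\,g_{r}(1+|y|)\,\iota_\theta\bigl(y/\sqrt{\Delta_i}\bigr)\vd y,\qquad r:=r_{i-1}.
\end{equation}
Put $z:=\Delta_i/r$. We use either $g_r(1+|y|)\le g_r(1)$ and \eqref{eq:s}, or $\iota_\theta\le1/(1-\theta^2)$ and
$h(r^{-1/2})\le e^{-1/(2r)}$. This gives
\[
 \varphi_i\le e^{-1/(2r)}\min\Bigl\{s(\theta)^{-2}\sqrt{\frac z{2\pi}},\ \frac1{1-\theta^2}\Bigr\}.
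\]
For $z\le1$ we have $\sqrt z\le\sqrt{\log(1+z)}+\log(1+z)$, and for $z\ge1$ we have $1\le2\log(1+z)$.
Besides, $s(\theta)^{-2}/\sqrt{2\pi}\le2/(1-\theta^2)$ by \eqref{eq:s} and \eqref{eq:iota}.
Since $\log(1+z)=\int_{r_{i-1}}^{r_i}\mathrm{d}t/t$ and $e^{-1/t}$ increases with $t$, we obtain in both cases
\[
 \varphi_i\le s(\theta)^{-2}\Bigl(\int_{r_{i-1}}^{r_i}g_t(1)^2\vd t\Bigr)^{1/2}
 +\frac2{1-\theta^2}\int_{r_{i-1}}^{r_i}e^{-1/(2t)}\frac{\mathrm{d}t}t .
\]
Over $[0,r_m]$, these two integrals equal $\cE(a)$ and $2\pi\cE(a/\sqrt2)$. The Cauchy--Schwarz
inequality concludes the proof.
\end{proof}

The leading term is attained by the following patterns. For a batch, we write $W$ for its contribution
to $V$. Given the past and the pattern $\alpha$, the mean of $W$ is $I_\theta(\alpha)$.

\begin{lemma}[Quantile patterns]\label{lem:quantile}
Fix $a\in(0,\infty)$ and a sign $\sigma$. For $m\geq1$, define $\alpha_m$ by $\int_0^{r_i}g_t(1)^2\vd t=i\,\cE(a)/m$, so that $r_m=a^{-2}$. Then
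\[
 \frac{I_\theta(\alpha_m)}{\sqrt m}\xrightarrow[m\to\infty]{}\frac{\sqrt{\cE(a)}}{s(\theta)^2},
 \qquad \EE W^2\le Cm,\qquad r_i-r_{i-1}\geq \frac cm .
\]
\end{lemma}

\begin{proof}
Let $v\in(0,1)$ and $i=\lceil vm\rceil$. Then $r_{i-1}$ and $r_i$ tend to some $r(v)>0$, and
$m\Delta_i\to\cE(a)/g_{r(v)}(1)^2$. With $y=u\sqrt{\Delta_i}$ in \eqref{eq:phi}, dominated convergence gives
$\sqrt m\,\varphi_i\to s(\theta)^{-2}\sqrt{\cE(a)}$. Since
$I_\theta(\alpha_m)/\sqrt m\ge\int_0^1\sqrt m\,\varphi_{\lceil vm\rceil}\vd v$, the limit follows from Fatou's lemma and
Lemma~\ref{lem:batch}.

The function $t\mapsto g_t(1)$ is bounded, so $\Delta_i\ge c/m$. It is positive, continuous and increasing on $(0,1]$, so
$g_{t'}(1)\ge c\,g_t(1)$ for $t\le t'\le a^{-2}$. Hence $\Delta_j\le C\Delta_i$ for $i\le j$.
Write $W=\sum_iw_i$ with $w_i=\iota_\theta(X_{r_{i-1}}/\sqrt{\Delta_i})\le C$.
As $\iota_\theta$ is integrable and $p_\theta(t,\cdot,\cdot)\le C/\sqrt t$, for $j>i$ the mean of $w_j$ given the path up to
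$r_{i-1}$ is at most
\[
 C\sqrt{\Delta_j/(r_{j-1}-r_{i-1})}\le C/\sqrt{j-i}.
\]
Thus $\EE W^2\le C\sqrt m\,\EE W\le Cm$.
\end{proof}

\subsection{Summing over the batches}

We need the bounds
\begin{equation}\label{eq:var}
 \sup_{0\le a\le1}\EE\log^2|a+Z|<\infty,\qquad\sup_{a\ge1}\EE\log^2|1+Z/a|<\infty .
\end{equation}
They hold because the variables under the logarithms have bounded second moments and uniformly bounded densities on
$[0,1/2]$. They imply that $\sup_{a>0}\Var\log|1+Z/a|<\infty$, that $\ell$ is bounded below, that
$|\ell(a)|\le C+\log^+(1/a)$, and that $\ell(a)\to0$ as $a\to\infty$.

\begin{lemma}\label{lem:sum}
Let $\alpha_1,\dots,\alpha_k$ be the patterns of an $(n,k)$-design, so that $\EE V=\EE\sum_jI_\theta(\alpha_j)$. Then
\[
 \EE\Bigl(\sum_j\ell(\alpha_j)\Bigr)^+\le C\sqrt k,\qquad
 \EE\Bigl|\sum_jd_\theta(\alpha_j)\Bigr|\le C\sqrt k,\qquad
 \EE\Bigl[\ind{A^c}\sum_jI_\theta(\alpha_j)\Bigr]\le C\sqrt n .
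\]
\end{lemma}

\begin{proof}
Given the past and $\alpha_j$, the ratio $|X_{T_j}/X_{T_{j-1}}|$ has the law of $|1+Z/a_j|$. Hence
\begin{equation}\label{eq:walk}
 \log|X_{T_j}|=\log|x_0|+\sum_{l\le j}\ell(\alpha_l)+M_j,
\end{equation}
where $M$ is a martingale with $\EE M_j^2\le Cj$. As $|X_{T_k}|\le\sup_{[0,T]}|X|$, the first bound follows.
The second one follows in the same way from the decomposition of $\sgn X_{T_j}$.

For the third one, Lemma~\ref{lem:batch} gives $(1-h(a))I_\theta(\alpha)\le C\sqrt m\,h(a)$. Indeed, for $a\ge1$ we have
$\cE(a)\le e^{-a^2}/a^2$, $\cE(a/\sqrt2)\le e^{-a^2/2}/a^2$ and $h(a)\ge c\,e^{-a^2/2}/a$. For $a\le1$ we have $1-h(a)\le a$ and $\cE(a/\sqrt2)\le C\log(2/a)$.
On $A^c$ we have $\tau>T_j$ almost surely. Therefore
\begin{align*}
 \EE\Bigl[\ind{A^c}\sum_jI_\theta(\alpha_j)\Bigr]
 &\le\sum_j\EE\bigl[\ind{\tau>T_{j-1}}(1-h(a_j))I_\theta(\alpha_j)\bigr]\\
 &\le C\sqrt n\sum_j\PP[T_{j-1}<\tau\le T_j]\le C\sqrt n.\qedhere
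\end{align*}
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The limiting coefficients}\label{sec:coef}

\subsection{The critical duration}

An observer could alternate short batches, which approach the interface, with long ones, which collect information.
The next lemma shows that, for three relevant measures of information, nothing is gained over the constant choice $a=a_*$.

\begin{lemma}\label{lem:tangent}
The function $\ell$ has a unique zero $a_*\in(0,\infty)$, and it is negative on $(a_*,\infty)$. For each
$f\in\{h,\cE,\iota_0\}$ there is $\lambda>0$ such that
\[
 f(a)\le f(a_*)+\lambda\,\ell(a)\qquad\text{for all }a\in(0,\infty].
\]
Consequently, every $(n,k)$-design satisfies
\begin{equation}\label{eq:fsum}
 \EE\Bigl[\ind{A}\sum_jf(a_j)\Bigr]\le\sfp\,k\,f(a_*)+C\sqrt k .
\end{equation}
\end{lemma}

\begin{proof}
The function $F(a):=\EE\log|a+Z|$ is smooth and even. An integration by parts gives
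\[
 F''(a)+aF'(a)=-\int_\RR\log|y|\;\partial_y\bigl(y\,g_1(y-a)\bigr)\vd y=1 .
\]
So $F'(a)=e^{-a^2/2}D(a)$ with $D(a):=\int_0^ae^{v^2/2}\vd v$. As $\ell(a)=F(a)-\log a$,
\[
 \ell'(a)=-a^{-1}e^{-a^2/2}q(a),\qquad q(a):=e^{a^2/2}-aD(a).
\]
Since $q'=-D$, the function $q$ decreases from $1$ to $-\infty$. Thus $\ell$ first decreases from $+\infty$ and then
increases to $0$. This proves the first claim.

Write $f'(a)=-a^{-1}e^{-a^2/2}w(a)$. It suffices to show that $w>0$ and that $q/w$ decreases on $\{q>0\}$.
Indeed, for $\lambda:=w(a_*)/q(a_*)>0$, the derivative of $f-\lambda\ell$ has the sign of $\lambda q-w$, which is then positive
before $a_*$ and negative after.

For $f=h$, the function $w(a)=a\sqrt{2/\pi}$ is positive and increasing.

For $f=\cE$, we have $w(a)=e^{-a^2/2}/\pi$. Moreover $(qe^{a^2/2})'=e^{a^2/2}(aq-D)<0$, because $q<1$ and $D(a)>a$.

For $f=\iota_0$, we first note that \eqref{eq:density} gives, for $a\geq0$,
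\begin{equation}\label{eq:iota:explicit}
 \iota_\theta(a)=\iota_{-\theta}(-a)=\int_0^\infty g_1(a+y)\Bigl(\frac1{1-\theta}+\frac1{e^{2ay}+\theta}\Bigr)\vd y .
\end{equation}
Hence $\iota_0(a)=\frac12(h(a)+e^{4a^2}h(3a))$. Let $M(z):=\int_0^\infty e^{-zy-y^2/2}\vd y$ be the Mills ratio, which satisfies
$M'=zM-1<0$. Then $\iota_0'(a)=-g_1(a)(4-8aM(3a))$. So $w$ is a positive multiple of $3z-2z^2M(z)>0$, with $z=3a$.
The derivative of this last function is $3+2z^2-(4z+2z^3)M(z)$. From $M'''=(z^3+3z)M-z^2-2<0$ we get
\[
 (4z+2z^3)M(z)<\frac{2(z^2+2)^2}{z^2+3}<3+2z^2 ,
\]
so $w$ is increasing. Finally, \eqref{eq:fsum} follows from Lemma~\ref{lem:sum}.
\end{proof}

\begin{remark}
The numerical values quoted above come from the resulting series
\[
 \ell(a)=-\log a-\frac{\gamma_{\mathrm E}+\log2}{2}+\sum_{j\geq1}\frac{(-1)^{j-1}a^{2j}}{2j\,(2j-1)!!},
\]
where $\gamma_{\mathrm E}$ is Euler's constant. No proof depends on them.
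\end{remark}

\subsection{The linear program}

\begin{lemma}\label{lem:dual}
Let $1\le\rho<\infty$. Then $0<J(\theta,\rho)<\infty$. The supremum in \eqref{eq:J} is unchanged if both inequalities are
required to be strict. Moreover, there are $\lambda,\gamma\ge0$ and $\nu\in\RR$ such that every pattern satisfies
\begin{equation}\label{eq:dual}
 I_\theta\le J(\theta,\rho)+\lambda\,\ell+\nu\,d_\theta+\gamma\,(m-\rho).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Psi(x,y,z)$ be the supremum of $\pi(I_\theta)$ under the constraints $\pi(\ell)\le x$, $\pi(d_\theta)=y$ and $\pi(m)\le z$.
This function is concave and nondecreasing in $x$ and $z$. It is at most $z/(1-\theta^2)$ by \eqref{eq:iota}.

Fix $a>a_*$. Put mass $1/2$ on an empty pattern, and share the rest between the two one-point patterns with this value of $a$.
Then $\pi(\ell)=\ell(a)/2<0$, $\pi(m)=1/2$ and $\pi(I_\theta)>0$, while $\pi(d_\theta)$ can take any value near $0$. So $\Psi$ is positive and finite near
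$(0,0,\rho)$. It is therefore continuous there, which gives the claim on strict inequalities. It also has a supergradient
$(\lambda,\nu,\gamma)$ at that point, with $\lambda,\gamma\geq0$. Now \eqref{eq:dual} follows from $I_\theta\le\Psi(\ell,d_\theta,m)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:seq}}

We use Theorem~\ref{thm:info}, whose proof does not rely on this proposition.

Every $(n,n)$-design can be rewritten so that each batch has at most one point. For such batches,
$I_\theta\le h/(1-\theta^2)$ and $I_0=\iota_0(a)$. By \eqref{eq:fsum} and Lemma~\ref{lem:sum},
\[
 \cI_{n,n}(\theta)\le\frac{\sfp\,n\,h(a_*)}{1-\theta^2}+C\sqrt n,\qquad \cI_{n,n}(0)\le\sfp\,n\,\iota_0(a_*)+C\sqrt n .
\]
Hence $(1-\theta^2)\Gamma(\theta,1)\le h(a_*)$ and $\Gamma(0,1)\le\iota_0(a_*)$.

Conversely, give mass $(1+\sigma\theta)/2$ to the one-point pattern with sign $\sigma$ and $a=a_*$. This measure is
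admissible in \eqref{eq:J}. With $w:=e^{2a_*y}$, formula \eqref{eq:iota:explicit} yields
\[
 (1-\theta^2)\Gamma(\theta,1)\ge\int_0^\infty g_1(a_*+y)\Bigl(2-\frac{(1-\theta^2)\,w(w-1)}{w^2-\theta^2}\Bigr)\vd y .
\]
As $\theta^2$ goes from $0$ to $1$, the factor in parentheses increases from $1+1/w$ to $2$. So the integral increases from
$\iota_0(a_*)$ to $h(a_*)$.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of the asymptotic results}\label{sec:proofs}

We first prove the upper bounds of Theorem~\ref{thm:info}. We then prove Theorem~\ref{thm:clt}, which provides the lower
bounds, and we end with Theorem~\ref{thm:eff}. We shall use the following consequence of $|b_i|\le1$. For $\theta,\vartheta$ in a compact
subset of $(-1,1)$, and uniformly in the data,
\begin{equation}\label{eq:ratio}
 \frac{1+\vartheta b_i}{1+\theta b_i}=1+O(|\vartheta-\theta|),\qquad Q(\vartheta)=Q(\theta)\bigl(1+O(|\vartheta-\theta|)\bigr).
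\end{equation}

\subsection{Upper bounds on the information}

By the Cauchy--Schwarz inequality, used twice, and by \eqref{eq:fsum},
\[
 \EE\Bigl[\ind A\sum_j\sqrt{m_j\cE(a_j)}\Bigr]\le\Bigl(n\,\sfp\,\EE\Bigl[\ind A\sum_j\cE(a_j)\Bigr]\Bigr)^{1/2}
 \le\sfp\sqrt{nk\,\cE(a_*)}+C\sqrt n .
\]
As $\cE(a/\sqrt2)\le\cE(a)+1$, the remainders in Lemma~\ref{lem:batch} contribute at most $Ck$ on $A$, again by
\eqref{eq:fsum}. Together with Lemma~\ref{lem:sum}, this gives, for all $k\le n$,
\begin{equation}\label{eq:upper}
 \cI_{n,k}(\theta)\le\sfp\,\Gamma(\theta,\infty)\sqrt{nk}+C(\sqrt n+k).
\end{equation}
This is the upper bound in Theorem~\ref{thm:info}(i), and in (iii) when $\rho=\infty$.

When $\rho<\infty$, we sum \eqref{eq:dual} over the $k$ batches on the event $A$. Lemma~\ref{lem:sum} gives
\[
 \cI_{n,k}(\theta)\le\sfp\,kJ(\theta,\rho)+\sfp\,\gamma\,(n-\rho k)+C\sqrt n=\bigl(\sfp\,\Gamma(\theta,\rho)+o(1)\bigr)\sqrt{nk}.
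\]

\subsection{Construction of the design}\label{sec:design}

Assume \eqref{eq:regime}, take $n$ large, and write $\Gamma=\Gamma(\theta,\rho)$. Set
\[
 \beta:=\frac\varepsilon9,\quad\kappa:=\frac1{1+\beta},\quad\eta:=k^{-1-3\beta},\quad
 N:=\lfloor\sqrt{\log k}\rfloor,\quad R:=\log N,
\]
and $K:=\lfloor(1-1/R)k/N\rfloor$. The design alternates two kinds of batches. Descent steps bring the observed value near the interface. Working batches
collect the information.

\paragraph*{Descent steps.}
For all real $x$, the number $|1+x|^\kappa$ differs from $1+\kappa x-\kappa(1-\kappa)x^2/2$ by at most $C|x|^3$.
So we may fix $a_1$ so large that $\varrho:=\EE|1+Z/a_1|^\kappa<1$. A \emph{descent step} from $x$ is a single observation
after the delay $x^2/a_1^2$.

\begin{lemma}\label{lem:descent}
The total duration $D$ of an infinite run of descent steps from $x$ satisfies $\EE D^{\kappa/2}\le C|x|^\kappa$.
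The mean number of steps needed to observe a value in $[-\eta,\eta]$ is at most $C(1+\log^+(|x|/\eta))$.
\end{lemma}

\begin{proof}
The value $\xi_j$ after $j$ steps satisfies $\EE|\xi_j|^\kappa=\varrho^j|x|^\kappa$. The first claim follows from the subadditivity
of $t\mapsto t^{\kappa/2}$. The second one follows by summing $\PP[|\xi_j|>\eta]\le\min\{1,\varrho^j(|x|/\eta)^\kappa\}$ over $j$.
\end{proof}

\paragraph*{Working batches.}
A \emph{rule} gives, for each sign, a law on the patterns with that sign. To apply it, one draws the next pattern
from the law attached to the current sign of $X$.

\begin{lemma}\label{lem:rule}
There are rules, depending on $n$ and on a guess $\vartheta\in(-1,1)$ but not on $\theta$, with the following property.
Let $\alpha_1,\dots,\alpha_N$ be the patterns obtained by applying the rule $N$ times in a row under $\PP_\theta$.
Then, for $n$ large, uniformly in the starting point and in $|\vartheta-\theta|\le N^{-1/3}$:
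\begin{enumerate}
\item every possible pattern satisfies $m\le Rn/k$, $r_m\le R$, $r_i-r_{i-1}\ge k/(Rn)$ and $\EE W^2\le CR^2n/k$;
\item $\EE\max_{j\le N}\bigl(\sum_{l\le j}\ell(\alpha_l)\bigr)^+\le CRN^{2/3}$;
\item $\EE\sum_{l\le N}m(\alpha_l)\le Nn/k+CRN^{2/3}$;
\item $\EE\sum_{l\le N}I_\theta(\alpha_l)=N\sqrt{n/k}\,(\Gamma+o(1))$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\rho=\infty$, we always take the quantile pattern with $a=a_*$ and $m=\lfloor n/k\rfloor$. Then $\ell=0$, and
the other claims follow from Lemma~\ref{lem:quantile}.

Let $\rho<\infty$. Let $\Pi_n(\vartheta)$ be the set of finitely supported probability measures $\pi$ such that
\[
 \pi(\ell)\le0,\qquad\pi(d_\vartheta)=0,\qquad\pi(m)\le n/k,\qquad\pi(h)\ge1/R,
\]
and whose patterns satisfy $m\le R$, $r_m\le R$ and $r_i-r_{i-1}\ge1/R$. Choose $\pi\in\Pi_n(\vartheta)$ that maximizes $\pi(I_\vartheta)$
up to $1/R$. The rule is $\pi(\,\cdot\mid\sigma)$. Both signs have positive mass, as $\pi(d_\vartheta)=0<\pi(h)$.
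If $\Pi_n(\vartheta)$ is empty, we use empty patterns. Item (i) holds because $W\le m/(1-\theta^2)$.

Let $\pi'$ be the probability measure proportional to $\frac{1+\sigma\theta}{1+\sigma\vartheta}\,\pi$. It defines the same rule, and
its density with respect to $\pi$ is $1+O(N^{-1/3})$. The identity $(\theta-\sigma)(1+\sigma\theta)=-\sigma(1-\theta^2)$, used for both
$\theta$ and $\vartheta$, shows that $\pi'(d_\theta)=0$.

We claim that $\pi(I_\theta)\to J(\theta,\rho)$. The functions $|\ell|$, $m$ and $I_\theta$ are at most $CR$ on the support of $\pi$, so
their means under $\pi$ and $\pi'$ differ by $O(RN^{-1/3})$. Integrating \eqref{eq:dual} against $\pi'$ gives
$\pi(I_\theta)\le J(\theta,\rho)+o(1)$. Conversely, fix a nearly optimal $\pi^\circ$ in \eqref{eq:J} with strict inequalities
(Lemma~\ref{lem:dual}). After the inverse reweighting, it belongs to $\Pi_n(\vartheta)$ for $n$ large. In particular, this set is not empty.
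Since $I_\theta=\EE_0[\Lambda(\theta)Q(\theta)]$, \eqref{eq:ratio} gives $I_\vartheta=I_\theta\,(1+O(RN^{-1/3}))$ when $m\le R$.
So $\liminf\pi(I_\theta)\ge\pi^\circ(I_\theta)$, and the claim follows.

The signs $\sigma_l$ of the patterns $\alpha_l$ form a Markov chain. It leaves the state $\sigma$ with probability
$q_\sigma=\frac12(1-\sigma\theta)\,\pi(h\mid\sigma)$, and $q_++q_-\ge c/R$. Let $\bar\sigma$ be the mean sign under $\pi'$.
As $\pi'(d_\theta)=0$,
\[
 \EE[\sigma_{l+1}-\sigma_l\mid\sigma_l]=-(q_++q_-)(\sigma_l-\bar\sigma).
\]
Doob's inequality then gives $\EE\max_{j\le N}|\sum_{l\le j}(\sigma_l-\bar\sigma)|\le CR\sqrt N$.
If $|f|\le CR$, then $\pi(f\mid\sigma)=\pi'(f)+b\,(\sigma-\bar\sigma)$ with $|b|\le CR$, and the variables $f(\alpha_l)-\pi(f\mid\sigma_l)$ are
martingale differences. Hence
\[
 \EE\max_{j\le N}\Bigl|\sum_{l\le j}f(\alpha_l)-j\,\pi(f)\Bigr|\le CR^2\sqrt N+N|\pi'(f)-\pi(f)|\le CRN^{2/3}.
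\]
Taking $f=\ell$, $m$ and $I_\theta$ proves (ii), (iii) and (iv).
\end{proof}

\paragraph*{The procedure.}
It has three stages.
\begin{enumerate}[label=\arabic*.]
\item \emph{Search.} Observe $X$ at the times $T/N,2T/N,\dots,T$, one by one, until $|X|\le N^{-1/4}$.
Let $A_n$ be the event that this happens, and $\zeta$ the time at which it does. Outside $A_n$, stop.
\item \emph{Pilot.} Make $N$ descent steps. Let $\vartheta$ be the sum of the $N$ observed signs, divided by $N+1$.
\item \emph{Cycles.} Repeat the following $K$ times.
\begin{enumerate}[label=(\alph*)]
\item Make descent steps as long as $|X|>\eta$.
\item Make one observation after the delay $\eta^2$.
\item Apply the rule of Lemma~\ref{lem:rule} $N$ times. Before each batch, check that
$k^{-\beta}\le|X|/\eta\le k^{\beta}$, and end the cycle if this fails.
\end{enumerate}
\end{enumerate}
The guess $\vartheta$ takes finitely many values, so the choice of the rule raises no measurability issue.

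The design follows this procedure. It stops for good if the next batch would violate one of four constraints: the horizon $T$,
the budget of $k$ batches, the budget of $n$ observations, or the minimal delay $(nk)^{-1-\varepsilon}$.

\subsection{Proof of Theorem~\ref{thm:clt}}

In Steps 1 to 4 we study the procedure without the four constraints, the process being defined on $[0,\infty)$.

\paragraph*{Step 1: search and pilot.}
The paths are almost surely H\"older continuous of order $1/3$ on $[0,T]$. So, on $A$ and for $N$ large, the search succeeds and
$\zeta\le\tau+T/N$. On $\{\tau>T\}$ it fails for $N$ large. Thus $\PP[A\triangle A_n]\to0$, and we work from now on under
$\PP[\,\cdot\mid A_n]$. Under this law, $T-\zeta$ is bounded away from $0$ in probability.

The signs of the pilot satisfy $\EE[\sigma_{l+1}-\sigma_l\mid\sigma_l]=h(a_1)(\theta-\sigma_l)$. Summing over $l$ gives
$\vartheta=\theta+O_\PP(N^{-1/2})$. We may therefore argue on the event $\{|\vartheta-\theta|\le N^{-1/3}\}$, which is determined before the cycles begin.

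\paragraph*{Step 2: one cycle.}
We condition on the past at the beginning of part (b). Imagine that all $N$ batches of part (c) are carried out, with no
check. Let $Y_0,\dots,Y_N$ be the values of $\log(|X|/\eta)$ after (b) and after each of these batches. By \eqref{eq:var},
$\EE Y_0^2\le C$. As in \eqref{eq:walk}, $Y_j=Y_0+\sum_{l\le j}\ell(\alpha_l)+M_j$, where $\EE\max_j|M_j|\le C\sqrt N$ and
$|\ell(\alpha_l)|\le CR$. With Lemma~\ref{lem:rule}(ii) and Markov's inequality, we obtain
\begin{equation}\label{eq:cycle}
 \EE\max_{j\le N}Y_j^+\le CRN^{2/3},\qquad
 \PP[\text{a check fails}]\le\frac{CRN}{\beta\log k}\le\frac{CR}N .
\end{equation}

\paragraph*{Step 3: the constraints hold with probability tending to one.}
\emph{Batches.} Call \emph{auxiliary} the batches outside part (c). Each of them has one point. By Lemma~\ref{lem:descent}, the first descent (a)
has $O(\log k)$ steps on average. By the same lemma and \eqref{eq:cycle}, each later one has $O(RN^{2/3})$ steps on average. So the mean
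number of auxiliary batches is
\begin{equation}\label{eq:aux}
 O\bigl(N+\log k+KRN^{2/3}\bigr)=o(k/R).
\end{equation}
There are at most $KN\le k-k/R$ working batches.

\emph{Observations.} Part (c) of a cycle uses at most $NRn/k$ observations, and their conditional mean number is bounded by
Lemma~\ref{lem:rule}(iii). By Chebyshev's inequality, the total over the cycles is at most
\[
 KNn/k+CKRN^{2/3}+O_\PP\bigl(\sqrt K\,NRn/k\bigr)\le n-n/R+o_\PP(n/R).
\]
The auxiliary observations are counted in \eqref{eq:aux}.

\emph{Horizon.} The pilot and the first descent form one run of descent steps, started from a point of modulus at most $N^{-1/4}$.
By Lemma~\ref{lem:descent}, its duration tends to $0$ in probability. Thanks to the checks, parts (b) and (c) of a cycle last at most
$\delta:=2NR\,\eta^2k^{2\beta}$. They start from $|X|\le\eta$, and $X_t^2-t$ is a martingale. So $\EE X^2\le2\delta$ at the end of the cycle, and
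the duration of the next descent has a moment of order $\kappa/2$ at most $C\delta^{\kappa/2}$.
By subadditivity, the total duration after the first descent has a moment of order $\kappa/2$ at most
\[
 CK\delta^{\kappa/2}\le C\sqrt{NR}\;k^{1-\kappa(1+2\beta)}\longrightarrow0 .
\]
The procedure therefore ends at time $\zeta+o_\PP(1)$.

\emph{Delays.} Those of the search equal $T/N$. By \eqref{eq:var}, the maximum of $\bigl|\log|X|\bigr|$ over the observations of the search and of the pilot is
$O_\PP(N)=o_\PP(\log k)$. So the delays of the pilot exceed $1/k$ with probability tending to one. The delays in (a) and (b) are at least
$c\eta^2\ge c\,k^{-6\beta}/(nk)$. Those in (c) are at least
\[
 \eta^2k^{-2\beta}\frac k{Rn}=\frac{k^{-8\beta}}{R\,nk}.
\]
For $n$ large, all these bounds exceed $(nk)^{-1-\varepsilon}$.

\paragraph*{Step 4: the information.}
Consider the contribution of part (c) of one cycle to $V$, given the past at the beginning of (b). Without the checks, Lemma~\ref{lem:rule} shows that its mean is
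$N\sqrt{n/k}\,(\Gamma+o(1))$ and that its second moment is at most $CN^2R^2n/k$. The checks can only lower this contribution. By \eqref{eq:cycle} and the
Cauchy--Schwarz inequality, they change its mean by at most
\[
 CNR\sqrt{n/k}\,\sqrt{R/N}=o\bigl(N\sqrt{n/k}\bigr).
\]
So the conditional means add up to $(\Gamma+o(1))\sqrt{nk}$ over the $K$ cycles. The sum of the centered contributions has variance at most
$CKN^2R^2n/k=o(nk)$. By \eqref{eq:aux}, the auxiliary batches contribute $o_\PP(k)$. Hence $V/\sqrt{nk}\to\Gamma$ in probability.
By Step~3, the same holds for the design.

\paragraph*{Step 5: the MLE.}
The search contributes $O(N)$ to $S$, $Q$ and $V$, which is negligible. Under $\PP[\,\cdot\mid A_n]$, the later terms of $S(\theta)$ are martingale
differences bounded by $1/(1-|\theta|)$. The martingale central limit theorem \cite[Corollary~3.1]{hall} states that a triangular array of
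martingale differences has a Gaussian limit if it satisfies the conditional Lindeberg condition and if the sum of its conditional variances converges in probability to a constant.
Thus $(nk)^{-1/4}S(\theta)$ converges in law to $\cN(0,\Gamma)$.

Besides, $\EE(Q(\theta)-V)^2\le C\,\EE V\le C\sqrt{nk}$ by \eqref{eq:upper}, so that $Q(\theta)/\sqrt{nk}\to\Gamma$ in probability.
For $z\in\RR$ and $\theta^z:=\theta+z(nk)^{-1/4}$, \eqref{eq:ratio} then gives
\[
 (nk)^{-1/4}S(\theta^z)=(nk)^{-1/4}S(\theta)-z\,\Gamma+o_\PP(1).
\]
Since $\log\Lambda$ is strictly concave, $\{\theta_n\le\theta^z\}=\{S(\theta^z)\le0\}$ for $n$ large. The probability of this event tends to
$\PP[Z\le z\sqrt\Gamma]$.\qed

\subsection{End of the proof of Theorem~\ref{thm:info}}

The lower bound in (iii) follows from Theorem~\ref{thm:clt} and Fatou's lemma.

For (ii), a single batch has $a\ge|x_0|/\sqrt T$, and the bound in Lemma~\ref{lem:batch} decreases with $a$. This gives the upper bound.
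It is attained by the quantile pattern with $a=|x_0|/\sqrt T$ and $m=n$.

It remains to prove the lower bound in (i). Suppose that $\delta_n:=\cI_{n,k}(\theta)/\sqrt{nk}$ tends to $0$ along some sequence of pairs $(n,k)$.
As $\cI_{n,k}$ is positive and nondecreasing in $k$, item (ii) forces $k\to\infty$. Let $k':=\lceil\max\{\delta_nk,\sqrt k\}\rceil$. Eventually $k'\le k$, and
$k'\to\infty$ while $k'/n\to0$. By (iii),
\[
 \delta_n\sqrt{nk}\ge\cI_{n,k'}(\theta)\ge c\sqrt{nk'}\ge c\sqrt{\delta_n}\sqrt{nk},
\]
which contradicts $\delta_n\to0$.\qed

\subsection{Proof of Theorem~\ref{thm:eff}}

The function $\overline\Gamma$ is measurable, because each $\cI_{n,k}$ is a supremum of continuous functions.
Fix $\delta>0$. By \eqref{eq:ratio}, we can cut $U$ into finitely many intervals on each of which $\max Q\le(1+\delta)\min Q$, for all data.
It suffices to prove the inequality on each of them with $(1+\delta)c^2$ in place of $c^2$ on the right, then to sum and let $\delta\to0$.
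So we assume that $U$ is such an interval.

Give $\theta$ the uniform prior on $U$. The posterior density is proportional to $\Lambda$. Let $r:=c(nk)^{-1/4}$ and $\overline Q:=\max_UQ$, and fix $M>1$.
If $|\tilde\theta_n-\theta|\le r$ while $[\tilde\theta_n-Mr,\tilde\theta_n+Mr]\not\subset U$, then $\theta$ is within $(M+1)r$ of an endpoint of $U$.
This has probability $o(1)$.

Suppose now that $[\tilde\theta_n-Mr,\tilde\theta_n+Mr]\subset U$. The function
$x\mapsto\log\Lambda(\tilde\theta_n+x)+\overline Qx^2/2$ is convex on $[-Mr,Mr]$. Let $b$ be the slope of the affine function that agrees with it at $\pm r$.
The convex function lies below the affine one on $[-r,r]$, and above it elsewhere. So the posterior probability of $\{|\tilde\theta_n-\theta|\le r\}$ is at most
\[
 \frac{\int_0^r\cosh(bx)\,e^{-\overline Qx^2/2}\vd x}{\int_0^{Mr}\cosh(bx)\,e^{-\overline Qx^2/2}\vd x}
 \le\frac{\int_0^re^{-\overline Qx^2/2}\vd x}{\int_0^{Mr}e^{-\overline Qx^2/2}\vd x}
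 \le G(r^2\overline Q)+\frac CM .
\]
The first inequality holds because $\cosh(bx)$ is nondecreasing on $[0,\infty)$. The second one is clear if $\overline Q=0$. Otherwise, put $z:=Mr\overline Q^{1/2}$. The middle ratio exceeds
$G(r^2\overline Q)$ by $G(r^2\overline Q)h(z)/(1-h(z))$. Moreover $G(r^2\overline Q)\le z/M$, and $zh(z)/(1-h(z))$ is bounded.

Taking expectations, we obtain
\[
 \int_U\PP_\theta[|\tilde\theta_n-\theta|\le r]\vd\theta\le\int_U\EE_\theta G\bigl((1+\delta)r^2Q(\theta)\bigr)\vd\theta+\frac CM+o(1).
\]
The function $G$ is concave and increasing, with $G(0)=0$. We apply Jensen's inequality on $A$ and on $A^c$, and use \eqref{eq:before}:
\[
 \EE_\theta G\bigl((1+\delta)r^2Q(\theta)\bigr)
 \le\sfp\,G\Bigl(\frac{(1+\delta)r^2\cI_{n,k}(\theta)}{\sfp}\Bigr)+G\Bigl(\frac{(1+\delta)r^2}{1-\theta^2}\Bigr).
\]
The upper limit of the right-hand side is $\sfp\,G((1+\delta)c^2\overline\Gamma(\theta))$. The reverse Fatou lemma, followed by $M\to\infty$, proves the
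inequality.

Under \eqref{eq:regime}, $\overline\Gamma=\Gamma(\cdot,\rho)$ by Theorem~\ref{thm:info}. On $A^c$, all the $b_i$ in \eqref{eq:lik} have the sign of $x_0$, so that
$\theta_n=\sgn x_0$. The case of equality now follows from Theorem~\ref{thm:clt} and dominated convergence.\qed

\end{document}
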